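# The Limits of Bayes Error Estimation from Shuffled and Noisy Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong, Cardone and Dytso (2023) estimate the Bayes error rate of an $M$-class problem from $n$ soft labels that are either shuffled or corrupted by additive noise. On a fixed finite feature set, with noise of finite variance, either corruption alone permits the rate $n^{-1/2}$. We determine what is possible when both are present. For i.i.d. zero-mean noise of variance at most $\sigma^2$, we find the minimax risk for all $n$ and $M$, up to constants that depend only on $\sigma$ and the number of features.

If the noise law is unknown, the risk is of constant order until $n$ reaches $M^2$. It then decays as $(\ln\ln m)^5/(\ln m)^3$, where $m=n/M^2$, until $n$ reaches $M^{2M}$. From there on its order is $M^{-2}n^{-1/(2M)}\ln^2(2+M^2/\ln n)$. Knowing the noise law changes only one thing in the worst case: the threshold $M^2$ becomes $M$, and $m$ becomes $n/M$. For fixed $M$ and $n\ge KM^{2M}$, we also find the dependence on the number $K$ of features up to a factor $\ln(2K)$.

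## 1 Introduction

The Bayes error rate (BER) is the smallest misclassification probability that a classifier can have. A soft label is the vector of posterior class probabilities of a feature. With clean soft labels, the BER can be estimated by averaging one minus their largest entries [10, 11].

Jeong, Cardone and Dytso [11] analyze this estimator, $\psi_{\rm soft}$, under two corruptions. The first permutes the entries of each label, which leaves the largest entry intact. The second adds zero-mean noise, which their estimator $\psi_{\rm DN}$ removes by averaging the labels that share a feature. These two remedies are incompatible. Maximizing first turns the noise into a bias. Averaging first, under uniformly random permutations, turns every label into the uniform vector, so $\psi_{\rm DN}\to1-1/M$ whatever the true BER is.

We ask how much of the guarantees in [11] any estimator can retain when both corruptions act together. Consistency survives, even with an unknown noise law, but the parametric rate does not. Appendix A discusses earlier work and the techniques that we borrow.

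**Contributions.** Section 2 defines the model. Section 3 gives a lower bound for every $n$ and $M$, and a second one for large feature sets. Section 4 constructs estimators that match the first bound on feature sets of bounded size. To the best of our knowledge, the closest earlier results, on orbit recovery and equal-weight mixtures, fix the dimension and assume a known noise law. Our rates are sharp uniformly in $M$, and they show the cost of not knowing that law.

**Notation.** $\mathcal S_M$ is the probability simplex in $\mathbb R^M$, and $\mathbf 1$ is the all-ones vector. We write $p_l(\mathbf y)=\sum_jy_j^l$. The $l$-th elementary symmetric polynomial is $e_l(\mathbf y)$, which is zero for $l>M$. $T_k$ is the Chebyshev polynomial of degree $k$, and $\iota=\sqrt{-1}$. Positive constants $c,C$ depend at most on $\sigma$ and may change between occurrences.

## 2 Problem formulation

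Let $M\ge2$, and let $\mathcal X$ be a set of $K$ features with distribution $P_{\mathbf X}$. Feature $\mathbf x$ has soft label $\mathbf y(\mathbf x)\in\mathcal S_M$, and the BER is $P_e=\mathbb E[1-\max\mathbf y(\mathbf X)]$. Fix $\sigma>0$. Let $\mathcal Z_\sigma$ be the set of laws on $\mathbb R$ with mean zero and variance at most $\sigma^2$.

**Definition 1** (Shuffled noisy labels). The dataset is $\{(\mathbf x_i,\tilde{\mathbf y}_i)\}_{i=1}^n$, where the $\mathbf x_i$ are i.i.d. from $P_{\mathbf X}$ and
$$\tilde{\mathbf y}_i=\Pi_i\,\mathbf y(\mathbf x_i)+\mathbf z_i .$$
The unobserved permutation matrices $\Pi_i$ are arbitrary and may depend on the features. The entries of the $\mathbf z_i$ are i.i.d. from some $\nu\in\mathcal Z_\sigma$, independently of the features and permutations.

This combines the noise models of [11, Section 4.1 and Appendix B.4].

**Definition 2** (Minimax risks). The risks with a known and with an unknown noise law are, respectively,
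$$R_1=\sup_{\nu\in\mathcal Z_\sigma}\inf_\psi\sup\mathbb E|\psi-P_e|,\qquad R_2=\inf_\psi\sup_{\nu\in\mathcal Z_\sigma}\sup\mathbb E|\psi-P_e| .$$
The unlabeled suprema range over $P_{\mathbf X}$, the soft labels and the permutations.

For $a\in\{1,2\}$ and real $n>0$, put $m=200+n/M^a$ and
$$\rho_a(n,M)=\begin{cases}\dfrac{(\ln\ln m)^5}{(\ln m)^3},& n<M^{2M},\\[3mm] \dfrac{n^{-1/(2M)}}{M^2}\,\ln^2\!\Big(2+\dfrac{M^2}{\ln n}\Big),& n\ge M^{2M}.\end{cases}\tag{1}$$
The offset 200 makes the first branch decreasing. At $n=M^{2M}$, both branches have order $M^{-3}\ln^2M$.

## 3 Lower bounds on BER estimation

Our main result (proof in Appendix B.2) applies to every estimator.

**Theorem 1.** *For all $n\ge1$, $M\ge2$, $K\ge1$ and $a\in\{1,2\}$,*
$$R_a\ge c\,\rho_a(n,M).$$
*The bound holds even if $P_{\mathbf X}$ is known, all features have the same soft label, and the permutations are independent and uniform. For $a=1$, it holds with $\nu=\mathcal N(0,\sigma^2)$.*

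For comparison, under shuffling alone $\psi_{\rm soft}$ has risk at most $1/(2\sqrt n)$ [11, Proposition 1 and Theorem 4]. Under additive noise alone, bounding the Euclidean error of each averaged label shows that $\psi_{\rm DN}$ has risk at most $\sigma\sqrt{MK/n}+1/(2\sqrt n)$. With both corruptions and ten classes, no worst-case rate faster than $n^{-1/20}$ is possible.

The proof uses two soft labels whose first power sums agree but whose largest entries differ. For $a=2$, we also hide the entries of each label in the noise law of the other model. Every observed coordinate then has the same distribution in the two models. Only the dependence between coordinates can distinguish them, and this costs the extra factor $M$.

**Remark 1.** The same construction limits robust methods such as the median-of-BERs estimator of [11]. Suppose each sample is replaced, with probability $\varepsilon\in(0,1)$, by a draw from an arbitrary law. The two models built for sample size $\lceil\varepsilon^{-2}\rceil$ have single-sample total variation distance at most $\varepsilon/2$, so contamination can make them identical [5]. The risk is then at least $c\rho_a(\lceil\varepsilon^{-2}\rceil,M)$ for every $n$. For $\varepsilon\le M^{-M}$, this is at least $c\,\varepsilon^{1/M}/M^2$.

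### 3.1 Large feature sets

The effect of the cardinality of $\mathcal X$ on convergence rates is raised as an open question in [11, Section 6]. In the present model we obtain the following bound (proof in Appendix B.3).

**Theorem 2.** *If $n\ge KM^{2M}$, then*
$$R_2\ge R_1\ge\frac{c}{M^2\ln(2K)}\Big(\frac Kn\Big)^{1/(2M)} .$$

## 4 BER estimation with shuffled noisy labels

We first treat a single feature with soft label $\mathbf y$. In Definitions 3 and 4, a bar denotes the average over the samples having that feature.

### 4.1 Many samples per feature

The polynomial $e_l$ is symmetric, so shuffling does not affect it. It is also multilinear, so independent zero-mean noise does not bias it. Hence $\mathbb E\,e_l(\tilde{\mathbf y})=e_l(\mathbf y)$, and these statistics can be averaged in place of the labels.

**Definition 3** (Polynomial denoiser). Let $\hat{\mathbf y}$ minimize $\sum_{l=1}^M\big(\overline{e_l(\tilde{\mathbf y})}-e_l(\mathbf u)\big)^2$ over $\mathbf u\in\mathcal S_M$.

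### 4.2 Few samples per feature

High-order $e_l$ have large variance when $M$ is large. We therefore use a second fact: since the entries of $\mathbf y$ sum to one, the total noise $\tau=\sum_j\tilde y_j-1$ is observed. Let $f$ be the characteristic function of $\nu$, and set
$$S_{\mathbf u}(\omega)=\sum_je^{\iota\omega u_j},\qquad U=S_{\tilde{\mathbf y}},\qquad \omega_0=\min\{1,1/\sigma\}.$$
Independence gives
$$\mathbb E\,U=fS_{\mathbf y},\qquad \mathbb E[\iota\tau U]=f'S_{\mathbf y},\qquad \mathbb E[U'-\iota\tau U]=fS_{\mathbf y}'.\tag{2}$$
The unknown $f$ cancels from the ratio of the third quantity to the first.

**Definition 4** (Fourier denoiser). Put $\hat V=\overline{U'}-\iota(\overline{\tau U}-\bar\tau\,\overline U)$. Let $\hat{\mathbf y}$ minimize $\mathcal L_a$ over $\mathcal S_M$, where
$$\mathcal L_1(\mathbf u)=\int_{-\omega_0}^{\omega_0}\big|\overline{U'}-(fS_{\mathbf u})'\big|\,d\omega,\qquad 
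\mathcal L_2(\mathbf u)=\int_{-\omega_0}^{\omega_0}\big|\hat V-\overline U\,S'_{\mathbf u}/S_{\mathbf u}\big|\,d\omega .$$

Let $n_{\mathbf x}$ be the number of samples with feature $\mathbf x$. Obtain $\hat{\mathbf y}(\mathbf x)$ from Definition 3 if $n_{\mathbf x}\ge M^{2M}$, and from Definition 4 otherwise. The BER estimator is
$$\psi_a=\sum_{\mathbf x:\,n_{\mathbf x}>0}\frac{n_{\mathbf x}}n\big(1-\max\hat{\mathbf y}(\mathbf x)\big).$$
The estimator $\psi_2$ uses no information about $\nu$ other than $\sigma$. The following two results are proved in Appendix B.5.

**Theorem 3.** *In every model of Definition 1, $\mathbb E|\psi_a-P_e|\le C\rho_a(n/K,M)$ for $a\in\{1,2\}$.*

**Corollary 1.** *Fix $\sigma$ and $K$.*

1. (Minimax rate): *$R_a\asymp\rho_a(n,M)$, uniformly in $n\ge1$ and $M\ge2$.*
2. (Consistency): *Along any sequence of pairs $(n,M)$, $R_1\to0$ if and only if $n/M\to\infty$, and $R_2\to0$ if and only if $n/M^2\to\infty$.*

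For fixed $M$, Theorem 3 also shows that Theorem 2 is tight up to its factor $\ln(2K)$.

## 5 Conclusion

The consistency results of [11] extend to labels that are both shuffled and noisy. On a fixed feature set, (1) is the best worst-case rate that such an extension can have. Three questions remain open: the dependence on $\sigma$ as $\sigma\to0$, the exact dependence on $K$, and efficient computation of the minimizers in Definitions 3 and 4.

# Appendices

## A Related work

**Direct estimation of the BER.** The soft-label approach was introduced for two classes in [10] and extended to $M$ classes in [11]. Ushio et al. [18] study binary labels under finite annotation and monotone distortion. Jiao et al. [12] study hard labels on large alphabets. These works do not combine shuffling with additive noise.

**Orbit recovery and mixtures.** With one feature, uniform permutations and Gaussian noise, our model is orbit recovery for the symmetric group [2, 6]. That theory links the sample size to the degree of the invariants needed, which here is $M$. The rate $n^{-1/(2M)}$ also appears for $M$ equal-weight atoms [9] and in max-location models [16], with a known noise law and $M$-dependent constants. This exponent is therefore expected for fixed $M$. Our contribution is the sharp joint dependence on $n$ and $M$, with and without knowledge of the noise law. Permutation mixtures in growing dimension are compared with product laws in [8].

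**Techniques.** Anari et al. [1] use Chebyshev polynomials to bound, from above and below, how well leading coefficients determine the largest root of a real-rooted polynomial. Lemmas 1 and 3 build on that idea. Lemma 2 is the standard Hermite argument [3, 4, 19], and Theorem 2 uses moment-matching priors as in [4, 14]. Projecting estimated moments onto the feasible set follows [19], and elementary symmetric polynomials are used for reconstruction in [9]. The cancellation in (2) adapts the repeated-measurement method of [13, 15], with the simplex constraint supplying the second measurement. See [7] for multivariate deconvolution with unknown noise.

## B Proofs and auxiliary results

### B.1 Auxiliary results for the lower bounds

Call two vectors of equal length *$k$-matched* if their power sums $p_1,\dots,p_k$ agree. Common affine maps and padding with zeros preserve this property. If $\mathbf y,\mathbf y'$ are $k$-matched and $\Pi$ is uniform, then $\Pi\mathbf y$ and $\Pi\mathbf y'$ have equal mixed moments up to order $k$, since these moments are symmetric polynomials of degree at most $k$.

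**Lemma 1.** *For integers $1\le j\le k$, there are $k$-matched $\mathbf u,\mathbf v\in[0,1]^{k+j}$ with $\max\mathbf v-\max\mathbf u\ge c\ln^2(1+j)/k^2$.*

*Proof.* Let $d=\max\{1,\lfloor\log_9j\rfloor\}$ and $h=(d/(40k))^2$. For polynomials $\phi$ of degree below $d$, Newton's forward formula gives
$$\phi(2d)=\sum_{r<d}\binom{2d}r\sum_{i\le r}(-1)^{r-i}\binom ri\phi(i).$$
The coefficients are integers, and their absolute values sum to at most $9^d$. Move the negative terms to the left, and map $[0,2d]$ affinely onto $[1,1+h]$. This produces two $(d-1)$-matched multisets of a common size $J\le j$ (with $J=1$ when $d=1$). One lies in $[1,1+h/2]$, and the other has maximum $1+h$. Let $A$ and $B$ be the monic polynomials with these respective roots.

For $|w-1|\ge200h$, expanding the logarithm in powers of $1/(w-1)$ gives $|\ln(A/B)|\le J\sum_{l\ge d}200^{-l}$. Hence
$$|A(w)/B(w)-1|\le3\cdot20^{-d}.\tag{3}$$
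Divide $T_kA=QB+D$ with $\deg D<J$, and set
$$E=T_k\,(A/B-1)=(Q-T_k)+D/B .$$
The Taylor coefficients of $T_k$ at $1$ are nonnegative, so $|T_k(w)|\le T_k(1+800h)\le e^d$ for $|w-1|\le800h$. Thus $|E|\le3(e/20)^d$ on the circles about $1$ of radii $200h$ and $800h$.

On either circle, $\frac1{2\pi\iota}\oint\frac{E(\zeta)}{\zeta-w}d\zeta$ equals $(Q-T_k)(w)$ for $w$ inside and $-(D/B)(w)$ for $w$ outside. Let $w\in[-1,1]$. If $|w-1|\le400h$, use the larger circle. Otherwise use the smaller one, and bound $E(w)$ by (3). In both cases
$$|Q(w)-T_k(w)|\le6(e/20)^d<1 .$$
So $Q$ alternates in sign at the $k+1$ extremal points of $T_k$, and all its $k$ roots lie in $(-1,1)$.

The polynomials $T_kA$ and $QB$ have degree $k+J$ and share their top $k+1$ coefficients. By Newton's identities, their root vectors are $k$-matched. These vectors lie in $[-1,2]^{k+J}$, and their maxima differ by at least $h/2$. Pad them with zeros and map $[-1,2]$ onto $[0,1]$. ∎

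Let $\gamma_s$ be the $\mathcal N(\mathbf 0,s^2I_M)$ density, viewed as an entire function. For a bounded random vector $\Theta$, possibly complex, write $g_\Theta(\mathbf w)=\mathbb E\gamma_s(\mathbf w-\Theta)$ for $\mathbf w\in\mathbb R^M$.

**Lemma 2.** *If $\Theta'$ is real, bounded and centered, with $\mathbb E\|\Theta'\|^2\le2$, then*
$$\chi^2:=\int\frac{|g_\Theta-g_{\Theta'}|^2}{g_{\Theta'}}\le e^{1/s^2}\sum_{\alpha\in\mathbb N_0^M}\frac{|\mathbb E\Theta^\alpha-\mathbb E\Theta'^\alpha|^2}{s^{2|\alpha|}\alpha!}.$$

*Proof.* Jensen's inequality gives $g_{\Theta'}\ge e^{-1/s^2}\gamma_s$. The Hermite generating function gives $g_\Theta/\gamma_s=\sum_\alpha\mathbb E\Theta^\alpha\,\mathrm{He}_\alpha(\mathbf w/s)/(s^{|\alpha|}\alpha!)$. The $\mathrm{He}_\alpha(\mathbf w/s)$ are orthogonal under $\gamma_s$, with squared norms $\alpha!$. ∎

We record a special case with $s=\sigma$. Suppose all coordinates of $\Theta,\Theta'$ have modulus at most $t\le\sigma/4$, and their moments of order below $\kappa$ agree, where $\kappa\ge M/2$. Since $\sum_{|\alpha|=l}1/\alpha!=M^l/l!\le(2e)^l$ for $l\ge M/2$,
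$$\chi^2\le C\,(2et^2/\sigma^2)^\kappa.\tag{4}$$

### B.2 Proof of Theorem 1

Give all features the same soft label, either $\mathbf y$ or $\mathbf y'$, and use independent uniform permutations. If the single-sample divergence satisfies $\chi^2\le1/n$, the datasets have Kullback–Leibler divergence at most $1$. The two-point method [17, Theorem 2.2] then bounds the risk below by $c|\max\mathbf y'-\max\mathbf y|$.

**The case $n\ge M^{2M}$.** Let $j=\max\{1,\lfloor M^2/(2\ln n)\rfloor\}\le M/2$ and $k=M-j$. Take $\mathbf u,\mathbf v$ from Lemma 1, and let $\bar u$ be the common mean of their entries. For a small constant $c_0$, set
$$t=c_0n^{-1/(2k+2)}\le\frac1M,\qquad \mathbf y=\frac{\mathbf 1}M+t(\mathbf u-\bar u\mathbf 1),\qquad \mathbf y'=\frac{\mathbf 1}M+t(\mathbf v-\bar u\mathbf 1).$$
Both vectors lie in $\mathcal S_M$. Use $\nu=\mathcal N(0,\sigma^2)$ in both models. Applying (4) with $\Theta=\Pi\mathbf y-\mathbf 1/M$, $\Theta'=\Pi\mathbf y'-\mathbf 1/M$ and $\kappa=k+1$ gives $\chi^2\le1/n$. Moreover,
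$$n^{-1/(2k+2)}\ge n^{-1/(2M)}e^{-(j-1)\ln n/M^2}\ge e^{-1/2}n^{-1/(2M)} .$$
The maxima therefore differ by at least $ct\ln^2(1+j)/M^2\ge c\rho_a(n,M)$.

**The case $n<M^{2M}$.** Let $k$ be the least integer with $k\ge k_0$ and $k^{k/2}\ge m$, where $k_0$ is a large constant. Then $k\le C\ln m/\ln\ln m$, so a difference of $ck^{-3}\ln^2k$ between the maxima suffices. If $M<2k$, the pair already built for sample size $M^{2M}$ provides it.

Assume $M\ge2k$, and apply Lemma 1 with $j=k$. Set $y_i=(1+u_i-\bar u)/(2k)$ for $i\le2k$ and $y_i=0$ otherwise. Define $\mathbf y'$ from $\mathbf v$ in the same way. These are $k$-matched points of $\mathcal S_M$ with entries at most $1/k$, and their maxima differ by at least $ck^{-3}\ln^2k$.

We now choose the noise.

- For $a=1$, let $s=\sigma$ and $\boldsymbol\xi=\boldsymbol\xi'=\mathbf 0$.
- For $a=2$, let $s=\sigma/\sqrt2$. Draw the coordinates of $\boldsymbol\xi$ independently and uniformly from the $M$ entries of $\mathbf y-\mathbf 1/M$. Draw those of $\boldsymbol\xi'$ from $\mathbf y'-\mathbf 1/M$.

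With $\mathbf G\sim\gamma_s$ independent, pair the label $\mathbf y$ with noise $\boldsymbol\xi'+\mathbf G$, and the label $\mathbf y'$ with noise $\boldsymbol\xi+\mathbf G$. Both noise laws belong to $\mathcal Z_\sigma$ once $k_0^{-2}\le\sigma^2/2$. After subtracting $\mathbf 1/M$, the observations have densities $g_\Theta$ and $g_{\Theta'}$, where
$$\Theta=\Pi\mathbf y-\mathbf 1/M+\boldsymbol\xi',\qquad\Theta'=\Pi\mathbf y'-\mathbf 1/M+\boldsymbol\xi .$$
These satisfy the assumptions of Lemma 2, and their moments agree up to order $k$. For $a=2$, their one-coordinate marginals also coincide. So a moment can differ only if $|\alpha|>k$ and $\alpha$ has $\ell\ge a$ nonzero coordinates.

For a set $I$ of coordinates, Maclaurin's inequality gives
$$\mathbb E\prod_{i\in I}(\Pi\mathbf y)_i=e_{|I|}(\mathbf y)\Big/\binom M{|I|}\le M^{-|I|}.$$
Also, $|\Theta_i|\le(\Pi\mathbf y)_i+1/M+|\xi_i'|$ and $\mathbb E|\xi_i'|\le2/M$. Expanding the product yields $\mathbb E\prod_{i\in I}|\Theta_i|\le(4/M)^{|I|}$. Since $|\Theta_i|\le2/k$,
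$$|\mathbb E\Theta^\alpha|\le(2/k)^{|\alpha|-\ell}(4/M)^\ell,$$
and the same holds for $\Theta'$. Multiply each nonzero term in Lemma 2 by $k^{|\alpha|-k}\ge1$ and sum over supports:
$$\chi^2\le Ck^{-k}\sum_{\ell\ge a}\frac{M^\ell}{\ell!}\Bigg[\frac{16}{M^2}\sum_{r\ge1}\Big(\frac4{k^2}\Big)^{r-1}\frac{(k/s^2)^r}{r!}\Bigg]^\ell
\le Ck^{-k}\sum_{\ell\ge a}\frac{(Ck/M)^\ell}{\ell!}\le\frac{Ck^{2-k}}{M^a}.$$
The last step uses $k\le M$. Hence $n\chi^2\le Cmk^{2-k}\le Ck^{2-k/2}\le1$ when $k_0$ is large. ∎

### B.3 Proof of Theorem 2

By Theorem 1, we may assume that $K$ exceeds a large absolute constant. Take $P_{\mathbf X}$ and the permutations uniform, and $\nu=\mathcal N(0,\sigma^2)$. Let $\mathbf u(\lambda)$ be the vector of roots of $T_M-\lambda$. For a small constant $c_0$, set
$$t=c_0(K/n)^{1/(2M)}\le1/M,\qquad\mathbf y_\lambda=\mathbf 1/M+t\mathbf u(\lambda).$$
For $\lambda\in[-1,1]$, the roots lie in $[-1,1]$ and sum to zero. Thus $\mathbf y_\lambda\in\mathcal S_M$ and $\max\mathbf y_\lambda=1/M+t\phi(\lambda)$, where $\phi(\cos\theta)=\cos(\theta/M)$ for $0\le\theta\le\pi$.

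**The priors.** For $l\ge1$, the $l$-th cosine coefficient of $\cos(\theta/M)$ is
$$(-1)^{l+1}\frac{2\sin(\pi/M)}{\pi M(l^2-M^{-2})}.$$
Let $L=\lceil2\log_2K\rceil$, and let $E_L$ be the error of best uniform approximation of $\phi$ by polynomials of degree $L$. The de la Vallée Poussin mean of order $L$ has error at most $4E_L$. Its multipliers lie in $[0,1]$ and vanish for $l\ge2L$. At $\theta=\pi$, all terms of its error have the same sign, so $E_L\ge c/(M^2L)$. By Hahn–Banach duality, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose first $L$ moments agree and whose integrals of $\phi$ differ by $2E_L$. Under prior $i$, each feature independently receives the label $\mathbf y_\lambda$ with $\lambda\sim\mu_i$.

**Indistinguishability.** Write $g_\lambda=g_\Theta$ for $\Theta=t\Pi\mathbf u(\lambda)$. The moments of $\Theta$ are polynomials in $\lambda$, and those of order below $M$ are constant. In particular, $g_\lambda$ is analytic in $\lambda$. For complex $|\lambda|\le2$, all roots have modulus at most $2$, because $|T_M(w)|>2^{M-1}$ for $|w|>2$. So (4), with $\kappa=M$ and $2t$ in place of $t$, gives $\int|g_\lambda-g_0|^2/g_0\le K/n$. As $\int g_\lambda=1$, Cauchy–Schwarz yields $\|g_\lambda\|_1^2\le1+K/n$.

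By Cauchy's estimate, the coefficient of $\lambda^l$ in $g_\lambda^{\otimes n_{\mathbf x}}$ has $L^1$ norm at most $2^{-l}(1+K/n)^{n_{\mathbf x}}$. Conditioning on the features, the total variation distance between the datasets under the two priors is therefore at most
$$2^{-L}\sum_{\mathbf x}\mathbb E(1+K/n)^{n_{\mathbf x}}=2^{-L}K(1+1/n)^n\le e/K\le0.1 .$$

**Separation.** The prior means of $P_e$ differ by $2tE_L\ge ct/(M^2L)$. Its prior standard deviations are at most $5t/(M^2\sqrt K)$, since the range of $\phi$ has length at most $5/M^2$. For large $K$, $P_e$ is thus within $tE_L/2$ of its prior mean with probability at least $0.9$.

An estimator with error below $tE_L/2$ with probability $0.7$ under both priors would give a test whose two error probabilities sum to at most $0.8$. This contradicts the total variation bound. Hence $R_1\ge ctE_L$, which is the claim. Finally, $R_2\ge R_1$ by definition. ∎

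### B.4 Auxiliary results for the upper bound

Let $\mathbf y,\mathbf y'\in\mathcal S_M$, with $\max\mathbf y'=b$ and $\max\mathbf y=b-\Delta$. We may assume $\Delta>0$. Define
$$P(w)=\prod_j(w-y_j),\quad Q(w)=\prod_j(w-y_j'),\quad N(x)=\#\{j:y_j'>x\}-\#\{j:y_j>x\}.$$
Note that $N\ge1$ on $[b-\Delta,b)$ and $\int_{\mathbb R}|N|\le2$.

**Lemma 3.** *Let $q\ge1$ be an integer and $J\ge1$. Suppose $P\ne0$ and $|Q/P-1|\le36^{-q}$ on the circle $|w-b|=r$. If either $|N|\le J$ on $(b-r,b)$ or $J\ge q^2/r$, then $\Delta\le Cr\ln^2(2J)/q^2$.*

*Proof.* By Rouché's theorem, $P$ and $Q$ have equally many roots inside the circle. Hence $N(b-r)=0$ and $\beta:=\Delta/r<1$. For any polynomial $\phi$, the residue theorem and integration by parts give
$$\int_{b-r}^bN\phi\,dx=-\frac1{2\pi\iota}\oint_{|w-b|=r}\phi\,\mathrm{Log}(Q/P)\,dw.\tag{5}$$
Take
$$\phi(x)=\Phi\Big(1+\frac{x-b+\Delta}r\Big),\qquad\Phi(\xi)=\Big(\frac{T_q(\xi)-1}{\xi-1}\Big)^2 .$$
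The Taylor coefficients of $\Phi$ at $1$ are nonnegative. So $\Phi$ is nondecreasing on $[1,\infty)$, and $|\phi|\le\Phi(3)\le36^q/4$ on the circle. The right side of (5) thus has modulus at most $r/2$.

On $[0,1]$ we have $0\le\Phi(\xi)\le\min\{q^4,4/(1-\xi)^2\}$, and so $\int_0^1\Phi\le4q^2$. Either assumption on $J$ then gives $\int_{b-r}^{b-\Delta}|N|\phi\le4Jq^2r$. It follows from (5) that
$$\frac2\beta\big(T_q(1+\beta/2)-1\big)^2\le\int_1^{1+\beta}\Phi\le5Jq^2 .$$
Put $z=q\sqrt\beta$. Since $T_q(1+\beta/2)\ge\cosh(z/2)$, we get $(\cosh(z/2)-1)^2\le\frac52Jz^2$. This forces $z\le C\ln(2J)$. ∎

**Lemma 4.** *If $k\ge2$ and $|e_l(\mathbf y)-e_l(\mathbf y')|\le k^{-k}$ for all $l\le k$, then $\Delta\le Ck^{-3}\ln^2k$.*

*Proof.* We may assume $k\ge200$. Put $r_0=200/k$. Since $0\le e_l\le1/l!$ on $\mathcal S_M$, for $|w|\ge r_0$ we have
$$\frac{|Q(w)-P(w)|}{|w|^M}\le k\,200^{-k}+\sum_{l>k}\frac{(k/200)^l}{l!}\le2(e/200)^k .$$
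Let $R=r_0$ if $b\ge3r_0$, and $R=4r_0$ otherwise. Each circle $|w-b|=r$ with $r\in[R,2R]$ lies in $|w|\ge r_0$. On it,
$$\ln\frac{|w|^M}{|P(w)|}\le\sum_j\ln\Big(1+\frac{y_j}{|w-y_j|}\Big).$$
A term with $y_j\le r_0/2$ is at most $2y_j/r_0$. Any other term is at most $(y_j/|r-b+y_j|)^{1/2}$, whose average over $r\in[R,2R]$ is at most $(8y_j/R)^{1/2}\le4y_j/r_0$. So for some $r\le1600/k$, the sum is at most $4/r_0=k/50$ on the whole circle. There,
$$|Q/P-1|\le2(e/200)^ke^{k/50}\le36^{-k}.$$
Apply Lemma 3 with $q=k$ and $J=k^3$. ∎

**Lemma 5.** *If $0<\delta\le10^{-5}$ and $|Q-P|\le\delta^M$ on $|w|\le2$, then*
$$\Delta\le\frac{C\delta}{M^2}\ln^2\Big(2+\frac M{\ln(1/\delta)}\Big).$$

*Proof.* Let $j$ be the number of zeros of $Q-P$ in the disc $|w-b|\le\sqrt\delta$. Divide out their Blaschke factors for the disc $|w-b|\le1$. Each factor has modulus at most $4\sqrt\delta\le\delta^{1/4}$ on the smaller disc. The maximum principle therefore gives $|Q-P|\le\delta_1^M$ there, where $\delta_1=\delta^{1+j/(4M)}$.

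A monic polynomial of degree $M$ has modulus at least $(R/4)^M$ somewhere on any interval of length $R$. Hence some $r\in[144\delta_1,288\delta_1]$ satisfies $\prod_i|r-b+y_i|\ge(36\delta_1)^M$. Since $r\le\sqrt\delta$, we get $|Q/P-1|\le36^{-M}$ on $|w-b|=r$.

We claim that $|N|\le2j+2$ on $(b-r,b)$. On the closed upper half of the disc $|w-b|\le r$, away from the zeros and poles of $Q/P$, define
$$H(w)=\sum_i\mathrm{Log}(w-y_i')-\sum_i\mathrm{Log}(w-y_i),$$
with arguments in $[0,\pi]$ and common terms cancelled. Then $e^H=Q/P$, and $\operatorname{Im}H=\pi N$ on the diameter. Since $H(b+r)$ is real, continuity gives $|H|\le1$ on the arc.

Suppose $N$ takes a value $N_0>2$. Fix $v\in(\pi,\pi N_0)$ that is not a multiple of $\pi$. Indent the diameter by small semicircles around the zeros and poles. Near a zero, $\operatorname{Re}H<0$, so the image of the boundary can meet the ray $\iota v+[0,\infty)$ only on the indentations around poles. On each of these, $\operatorname{Re}H>0$ and $\operatorname{Im}H$ strictly increases from left to right. All crossings therefore have the same direction. At least one occurs, because $N$ rises from $0$ to $N_0$ and jumps upward only at poles.

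By the argument principle, $H$ takes the value $\iota v$. Let $v\to2\pi l$, where $l$ is an integer with $1\le l<N_0/2$. Since $|H|\to\infty$ at the zeros and poles, compactness gives a point of the closed half-disc where $H=2\pi\iota l$. These points are distinct zeros of $Q-P$, so $N_0\le2j+2$. Negative values of $N$ are handled by applying the same argument to $-H$. This proves the claim.

Lemma 3, with $q=M$, now gives
$$\Delta\le\frac{C\delta}{M^2}\,e^{-j/(4L)}\ln^2(4j+4),\qquad L=\frac M{\ln(1/\delta)} .$$
The result follows from $\ln(4j+4)\le\ln(4+4L)+\ln(1+j/L)$. ∎

### B.5 Proof of Theorem 3 and Corollary 1

Write $\rho(n)=\rho_a(n,M)$. On each branch of (1), $d\ln\rho/d\ln n\in[-1,0]$, and the branches are comparable at their junction. Hence, for $0<s\le t$,
$$\rho(t)\le C\rho(s),\qquad s\rho(s)\le Ct\rho(t).\tag{6}$$
Also, $n^{-1/2}\le C\rho(n)$ for $n\ge1$. On the second branch this follows from $n^{1/2-1/(2M)}\ge M^{M-1}\ge M^2/2$.

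Condition on the features and permutations. Our statistics are symmetric in the entries of each label, and $\Pi_i^{-1}\mathbf z_i$ has the same law as $\mathbf z_i$. We may therefore take $\Pi_i=I$. Fix a feature with soft label $\mathbf y$, and in Steps 1 to 3 write $n$ for $n_{\mathbf x}$. We show that
$$\mathbb E|\max\hat{\mathbf y}-\max\mathbf y|\le C\rho(n).\tag{7}$$

**Step 1: the case $n\ge M^{2M}$.** Parseval's identity and independence give
$$\sum_{l=0}^M\mathbb E\,e_l(\tilde{\mathbf y})^2=\frac1{2\pi}\int_0^{2\pi}\prod_j\mathbb E|e^{\iota\theta}-\tilde y_j|^2d\theta\le(4+\sigma^2)^M .$$
The Euclidean error of the averaged coefficients is thus $(4+\sigma^2)^{M/2}V/\sqrt n$, where $\mathbb EV^2\le1$. The minimization in Definition 3 at most doubles this error. By Cauchy–Schwarz, the monic polynomials with roots $\mathbf y$ and $\hat{\mathbf y}$ differ by at most $\delta^M$ on $|w|\le2$, where
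$$\delta=C_1\big((1+V)/\sqrt n\big)^{1/M},\qquad C_1=4\sqrt{4+\sigma^2}.$$

If $n^{1/(8M)}<10^5C_1$, then $M$ and $n$ are bounded and (7) is trivial. Otherwise, consider the event $1+V\le n^{1/4}$. On it, $\delta\le10^{-5}n^{-1/(8M)}$, so Lemma 5 bounds the error by $C(1+V)\rho(n)$. Its complement has probability at most $4n^{-1/2}$, and the error never exceeds $1$. This proves (7).

**Step 2: the Fourier error when $n<M^{2M}$.** For $|\omega|\le\omega_0$ and $\mathbf u\in\mathcal S_M$,
$$|f|\ge\tfrac12,\qquad M/2\le|S_{\mathbf u}|\le M,\qquad|S_{\mathbf u}'|\le1 .$$
By independence, $\operatorname{Var}U\le M$ and $\operatorname{Var}U'\le1+M\sigma^2$. We claim that $\eta=\sup_{|\omega|\le\omega_0}|S_{\hat{\mathbf y}}-S_{\mathbf y}|$ satisfies
$$\mathbb E\eta\le C\sqrt{M^a/n}.\tag{8}$$

For $a=1$, minimality gives $\int|(fS_{\hat{\mathbf y}}-fS_{\mathbf y})'|\le2\mathcal L_1(\mathbf y)$. The two functions agree at $0$, so $\eta\le4\mathcal L_1(\mathbf y)$. The bound on $\operatorname{Var}U'$ gives (8).

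For $a=2$, write $U-\mathbb EU=\sum_jB_j$. Each $B_j$ is a centered function of $z_j$, with $|B_j|\le2$ and $\mathbb E|B_j|^2\le1$. In the expansion of $\mathbb E|\sum_jz_j|^2|\sum_jB_j|^2$, a term survives only if its four indices coincide or form two pairs. Hence
$$\mathbb E|\tau(U-\mathbb EU)|^2\le(4M+3M^2)\sigma^2 .$$
Next, decompose
$$\hat V=\overline{U'}-\iota\,\overline{\tau(U-\mathbb EU)}+\iota\bar\tau(\overline U-\mathbb EU).$$
By (2), the first two terms together have mean $fS_{\mathbf y}'$. The last has expected modulus at most $M\sigma/n$. Therefore
$$W=\int_{-\omega_0}^{\omega_0}\big(|\hat V-fS_{\mathbf y}'|+|\overline U-fS_{\mathbf y}|\big)d\omega\quad\text{satisfies}\quad\mathbb EW\le CM/\sqrt n .$$
Put $h_{\mathbf u}=S_{\mathbf u}'/S_{\mathbf u}$, so that $|h_{\mathbf u}|\le1$. The triangle inequality and minimality give
$$\frac M4\int_{-\omega_0}^{\omega_0}|h_{\hat{\mathbf y}}-h_{\mathbf y}|\le\mathcal L_2(\hat{\mathbf y})+W\le\mathcal L_2(\mathbf y)+W\le2W .$$
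The ratio $S_{\hat{\mathbf y}}/S_{\mathbf y}$ equals $1$ at $0$, and its derivative has modulus at most $2|h_{\hat{\mathbf y}}-h_{\mathbf y}|$. Thus $\eta\le16W$, which proves (8).

**Step 3: from the Fourier error to the maximum.** We may assume that $m$ exceeds a large constant, since otherwise (7) is trivial. Let $k$ be the largest integer with $k^{12k}\le m$, so that $k\asymp\ln m/\ln\ln m$. By (8), we have $\eta\le m^{-1/4}\le k^{-3k}$ except with probability $Cm^{-1/4}$. We work on this event.

Let $d_l=p_l(\hat{\mathbf y})-p_l(\mathbf y)\in[-1,1]$, so that $S_{\hat{\mathbf y}}-S_{\mathbf y}=\sum_{l\ge1}d_l(\iota\omega)^l/l!$. The truncation of this series at degree $3k$ is bounded by $\eta+\omega_0^{3k}/(3k)!$ on $[-\omega_0,\omega_0]$. A polynomial of degree $L$ bounded by $1$ on $[-1,1]$ has coefficients of modulus at most $3^{L+1}$, as its Chebyshev expansion shows. For $l\le k$ and large $k$, it follows that
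$$|d_l|\le k!\,3^{3k+1}\Big(\frac{\eta}{\omega_0^{k}}+\frac1{(3k)!}\Big)\le3^{3k+1}(\omega_0^{-k}+1)k^{-2k}\le k^{-k-1}.$$

In Newton's identities $le_l=\sum_{i=1}^l(-1)^{i-1}e_{l-i}p_i$, all the $e_i$ and $p_i$ lie in $[0,1]$. Induction gives $|e_l(\hat{\mathbf y})-e_l(\mathbf y)|\le lk^{-k-1}\le k^{-k}$ for $l\le k$. By Lemma 4, the expected error is at most $Ck^{-3}\ln^2k+Cm^{-1/4}\le C\rho(n)$. This completes the proof of (7).

**Step 4: summing over the features.** The clean-label average $\sum_{\mathbf x}(n_{\mathbf x}/n)(1-\max\mathbf y(\mathbf x))$ has mean $P_e$ and variance at most $1/(4n)$. By (6), $n_{\mathbf x}\rho(n_{\mathbf x})\le C(n_{\mathbf x}+n/K)\rho(n/K)$. Hence (7) gives
$$\mathbb E|\psi_a-P_e|\le\frac1{2\sqrt n}+C\,\mathbb E\sum_{\mathbf x:\,n_{\mathbf x}>0}\frac{n_{\mathbf x}}n\rho(n_{\mathbf x})\le C\rho(n/K).$$
This proves Theorem 3.

By (6), $\rho(n/K)\le CK\rho(n)$, which together with Theorem 1 gives part 1 of Corollary 1. Part 2 follows because, by (1), $\rho_a(n,M)\to0$ exactly when $n/M^a\to\infty$. ∎
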